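\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Effect of Additional Data \\ on Bayesian Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture model used for clustering can draw on a second data set that shares some of its parameters.
\citet{Yamazaki16} found the leading term of the resulting change in the Kullback-Leibler error of Bayesian clustering.
The original proof quotes four free-energy expansions and then reduces a long chain of block determinants.
The present paper gives a self-contained proof that replaces both parts.
The expansions follow from one Taylor bound that holds for every sample,
and the reduction of determinants is replaced by the convolution of two normal densities.
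The formula obtained in this way also shows that the additional data never increase the leading term of the error.
\end{abstract}

\section{Introduction}
In cluster analysis with a mixture model, each data point carries a hidden label,
and the Bayes method returns a distribution over all assignments of these labels.
Its accuracy can be measured by the Kullback-Leibler divergence from the true conditional distribution.
For regular models, \citet{Yamazaki14} derived the asymptotic form of this error,
and \citet{Yamazaki15} treated the case in which some labels are observed.

More generally, a second data set may come from a different model that has only some parameters in common with the mixture.
Such data bring information on the common parameters, but they may also bring new parameters to be estimated.
The main theorem of \citet[Theorem 9]{Yamazaki16} gives the net effect
in terms of the common blocks of three inverse Fisher information matrices.

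The proof of that theorem has an analytic part and an algebraic part.
The analytic part is the asymptotic expansion of the free energy,
which is quoted from \citet{Clarke90} and later studies.
The algebraic part extracts the common blocks from determinants of $3\times3$ block matrices.
\citet{Wu21a,Wu21b} follow a similar route, with Schur complements, for the regret of Bayesian transfer learning.

In the present paper, we prove the theorem from the definitions, using two observations.
First, on a ball of radius $\delta$ around the true parameter,
the fluctuation of the Hessian costs only a small change in the quadratic approximation of the log likelihood
and an additive error of mean $O(\delta)$.
Samples with a poorly behaved Hessian or score therefore need no separate treatment.
Second, if the resulting Gaussian integrals are left unevaluated,
the parameters that are not shared simply integrate out.
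Beyond elementary integration theory, we use only the central limit theorem and Hoeffding's inequality.

Section \ref{sec:Bayes} recalls Bayesian clustering.
Section \ref{sec:Data} introduces the additional data and carries out the analytic part.
The main theorem is stated and proved in Section \ref{sec:Effective}.
Section \ref{sec:Dis} discusses its meaning and the relation to earlier proofs, and Section \ref{sec:Con} concludes.

\section{Bayesian Clustering}
\label{sec:Bayes}
Let $x$ be a point of a Euclidean space, and let $y\in\{1,\dots,K\}$ be its label.
The mixture model is
\begin{align*}
p(x,y|w)=a_yf(x|b_y),\qquad p(x|w)=\sum_{y=1}^Kp(x,y|w),
\end{align*}
where $w$ lists the mixing ratios $a_1,\dots,a_{K-1}$ and the component parameters $b_1,\dots,b_K$.
Independent pairs $(x_1,y_1),\dots,(x_n,y_n)$ are drawn from $p(x,y|w^*)$.
We write $X=(x_1,\dots,x_n)$ and $Y=(y_1,\dots,y_n)$,
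and we denote the product densities by $p(X|w)$ and $p(X,Y|w)$.

For a prior $\varphi(w)$, the true and the estimated distributions of the labels are
\begin{align*}
q(Y|X)=\frac{p(X,Y|w^*)}{p(X|w^*)},\qquad
p(Y|X)=\frac{\int p(X,Y|w)\varphi(w)dw}{\int p(X|w)\varphi(w)dw}.
\end{align*}
The error per label is
\begin{align*}
D(n)=\frac1nE\bigg[\ln\frac{q(Y|X)}{p(Y|X)}\bigg].
\end{align*}
Throughout, $E$ and $P$ refer to the true distribution of all the data, including the labels.

\section{Formal Definition of an Additional Data Set}
\label{sec:Data}
This section adds the second data set and expresses the limits of both errors through Gaussian integrals.

\subsection{Formulation of Data and Clustering}
Fix $\alpha>0$, and let $n$ run through the values for which $\alpha n$ is an integer.
The additional data $Z=(z_1,\dots,z_{\alpha n})$, labeled or not,
are i.i.d.\ from $p_a(z|v^*)$ and independent of $(X,Y)$.
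After the coordinates are reordered, the parameters are
\begin{align*}
u=(u_1,u_2,u_3)\in\mathbb R^{d_1}\times\mathbb R^{d_2}\times\mathbb R^{d_3},
\qquad w=(u_1,u_2),\qquad v=(u_2,u_3).
\end{align*}
The common part has dimension $d_2\ge1$. Either or both of $d_1$ and $d_3$ may be zero.
For a prior $\varphi(u)$, the estimate and its error per label are
\begin{align*}
p(Y|X,Z)&=\frac{\int p(X,Y|w)p_a(Z|v)\varphi(u)du}{\int p(X|w)p_a(Z|v)\varphi(u)du},\\
D_a(n)&=\frac1nE\bigg[\ln\frac{q(Y|X)}{p(Y|X,Z)}\bigg].
\end{align*}
(The factor $1/n$ is missing from Eq.~(1) of \citet{Yamazaki16}, but is used in the theorems and proofs there.)

\subsection{Regularity Conditions}
Four data sets appear in these definitions: $T=X$, $XY$, $XZ$, and $XYZ$.
Let $\theta$ be the parameter of $T$, that is, $w$ for the first two and $u$ for the last two,
and let $p(T|\theta)$ be the likelihood.

\citet{Yamazaki16} assumes positive definite Fisher information matrices
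and leaves the remaining regularity to the expansion of \citet{Clarke90}.
We write out the conditions of that expansion for the present setting.
\begin{description}
\item[(A1)] For each of $p(x,y|w)$, $p(x|w)$, and $p_a(z|v)$,
the log density is almost surely $C^2$ on a fixed ball around the true parameter,
and the supremum of the norm of its Hessian on this ball has a finite second moment.
At the true parameter, the score has mean zero,
and its covariance matrix is positive definite and equals minus the expected Hessian.
These Fisher information matrices are denoted by $I_{XY}$, $I_X$, and $I_Z$, respectively.
\item[(A2)] Each prior is a probability density that is continuous and positive at the true parameter.
\item[(A3)] For each $T$, at least one of the following holds.

(a) \emph{Identifiability.} If $\varphi(\theta_k)>0$ and, for each kind of observation in $T$,
its distribution under $\theta_k$ converges weakly to the true one, then $\theta_k\to\theta^*$.

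(b) \emph{Posterior convergence.} For all $\delta,\epsilon>0$,
the posterior probability of $\{|\theta-\theta^*|\le\delta\}$ is at least $e^{-\epsilon}$,
except on an event of probability $o(1/\ln n)$.
\end{description}
The two priors need not be related to each other, and neither needs to factorize.
Section \ref{sec:label} shows that a condition such as (A3) is indispensable.

\subsection{Error Functions and Gaussian Integrals}
Let $d=\dim\theta$ and $h=\sqrt n(\theta-\theta^*)$. Define
\begin{align*}
\ell(h)=\ln\frac{p(T|\theta)}{p(T|\theta^*)},\qquad
W_T=\int e^{\ell(h)}\frac{\varphi(\theta)}{\varphi(\theta^*)}dh.
\end{align*}
Since $E[e^{\ell(h)}]\le1$, we have $E[W_T]\le n^{d/2}/\varphi(\theta^*)$.
Directly from the definitions,
\begin{align}
nD(n)=E\bigg[\ln\frac{W_X}{W_{XY}}\bigg],\qquad
nD_a(n)=E\bigg[\ln\frac{W_{XZ}}{W_{XYZ}}\bigg].\label{eq:DW}
\end{align}

By (A1), the score $S=\nabla\ell(0)$ has mean zero and covariance $J_T=-E[\nabla^2\ell(0)]$.
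Here $J_X=I_X$ and $J_{XY}=I_{XY}$.
With $h=(h_1,h_2,h_3)$, $h_w=(h_1,h_2)$, and $h_v=(h_2,h_3)$, the other two matrices are given by
\begin{align}
h^\top J_{TZ}h=h_w^\top I_Th_w+\alpha h_v^\top I_Zh_v\qquad(T=X,\ XY).\label{eq:J}
\end{align}
All four are positive definite. For such a matrix, we put
\begin{align*}
G(J)=\int e^{-h^\top Jh/2}dh.
\end{align*}

\begin{lemma}
\label{lem:limit}
Under (A1)--(A3), $E[\ln W_T]\to\ln G(J_T)+d/2$ for each of the four data sets.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{lem:limit}:}
We omit the subscript $T$ and fix $\epsilon\in(0,1)$.

\medskip\noindent\emph{A Taylor bound for every sample.}
Let $H_j(\theta)$ be the Hessian of the log density of the $j$th observation.
For small $\delta>0$, let $M_j=\sup_{|\theta-\theta^*|\le\delta}\|H_j(\theta)-H_j(\theta^*)\|$, in the Frobenius norm.
On the ball $|h|\le\delta\sqrt n$, the triangle inequality gives
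$\|\nabla^2\ell(h)+J\|\le\omega+\xi/\sqrt n$, where $\omega=\frac1n\sum_jE[M_j]$ and
\begin{align*}
\xi=\frac1{\sqrt n}\Big|\sum_j\big(M_j-E[M_j]\big)\Big|
+\frac1{\sqrt n}\Big\|\sum_j\big(H_j(\theta^*)-E[H_j(\theta^*)]\big)\Big\|.
\end{align*}
The number $\omega$ does not depend on $n$, and it tends to zero with $\delta$ by dominated convergence.
Since variances of independent terms add, $E[\xi^2]$ is bounded uniformly in $n$ and $\delta$.
By Taylor's theorem, $|\ell(h)-h^\top S+h^\top Jh/2|$ is bounded on the ball by
\begin{align}
\Big(\omega+\frac{\xi}{\sqrt n}\Big)|h|^2\le\omega|h|^2+\delta\xi|h|
\le(\omega+\delta)|h|^2+\delta\xi^2.\label{eq:key}
\end{align}
Put $\rho=\delta\xi^2+\sup_{|\theta-\theta^*|\le\delta}|\ln\varphi(\theta)-\ln\varphi(\theta^*)|$.
We can now fix $\delta$ so small that, for all $n$, we have $E[\rho]\le\epsilon$ and
\begin{align}
\Big|\ell(h)+\ln\frac{\varphi(\theta)}{\varphi(\theta^*)}-h^\top S+\frac12h^\top Jh\Big|
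\le\frac\epsilon2h^\top Jh+\rho\qquad(|h|\le\delta\sqrt n).\label{eq:bracket}
\end{align}
To integrate this bound, define
\begin{align*}
\Psi^\pm_R(s)=\ln\int_{|h|\le R}e^{h^\top s-(1\pm\epsilon)h^\top Jh/2}dh.
\end{align*}
Completing the square gives
$\Psi^\pm_\infty(s)=\ln G((1\pm\epsilon)J)+s^\top J^{-1}s/(2\pm2\epsilon)$.
When $s$ is random with mean zero and covariance $J$, the expectation of this is
\begin{align*}
m^\pm=\ln G((1\pm\epsilon)J)+\frac d{2\pm2\epsilon}.
\end{align*}

\medskip\noindent\emph{Lower bound.}
For fixed $R$ and large $n$, Eq.~(\ref{eq:bracket}) gives $\ln W\ge\Psi_R^+(S)-\rho$.
The function $\Psi_R^+$ is continuous, and $\Psi_R^+\ge\Psi_R^+(0)$ by the symmetry $h\mapsto-h$.
By the central limit theorem, $S$ converges in law to a centered normal vector $S_\infty$ with covariance $J$.
Fatou's lemma, followed by monotone convergence in $R$, yields
\begin{align*}
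\liminf_{n\to\infty}E[\ln W]\ge\lim_{R\to\infty}E[\Psi_R^+(S_\infty)]-\epsilon=m^+-\epsilon.
\end{align*}

\medskip\noindent\emph{Upper bound.}
By Eq.~(\ref{eq:bracket}), the ball contributes at most $U=\exp(\Psi^-_\infty(S)+\rho)$ to $W$.
Note that $U\ge G(J)$ and $E[\ln U]\le m^-+\epsilon$.
We claim that there are an event $B$ and a variable $V\ge0$ such that
\begin{align}
P(B)=o(1/\ln n),\qquad E[V]\to0,\qquad W\le e^\epsilon U+V\ \text{ on }B^c.\label{eq:tail}
\end{align}
Under (A3b), this holds with $V=0$.
Under (A3a), some weak neighborhood of the true distributions excludes every $\theta$
with $|\theta-\theta^*|>\delta$ and $\varphi(\theta)>0$.
Thus there are $\eta>0$ and finitely many functions of a single observation, with values in $[-1,1]$,
such that each of these $\theta$ shifts the mean of one of the functions by at least $2\eta$.
Let $B$ be the event that the sample average of one of the functions differs from its true mean by more than $\eta$.
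An average of $k$ i.i.d.\ variables in $[-1,1]$ deviates from its mean by $\eta$ or more
with probability at most $2e^{-k\eta^2/2}$ \citep{Hoeffding63}.
Hence $P(B)$ and $P_\theta(B^c)$ are exponentially small in $n$, uniformly over these $\theta$.
Let $V$ be $1_{B^c}$ times the contribution to $W$ from outside the ball. Then
\begin{align*}
E[V]\le\frac{n^{d/2}}{\varphi(\theta^*)}\int_{|\theta-\theta^*|>\delta}P_\theta(B^c)\varphi(\theta)d\theta\to0,
\end{align*}
which proves the claim.

By Eq.~(\ref{eq:tail}), $W\le n^{d\,1_B}(e^\epsilon U+V+n^{-d}W)$ both on $B$ and on $B^c$.
Using $\ln(a+b)\le\ln a+b/a$, we obtain
\begin{align*}
E[\ln W]\le dP(B)\ln n+\epsilon+E[\ln U]+\frac{E[V]+n^{-d}E[W]}{G(J)}\le m^-+2\epsilon+o(1).
\end{align*}
Both $m^+$ and $m^-$ tend to $\ln G(J)+d/2$ as $\epsilon\to0$.
{\bf (End of Proof)}

\section{Effective Additional Data Sets}
\label{sec:Effective}
We now compare the two errors.

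\subsection{Definition of Effectiveness and the Main Theorem}
\begin{definition}[Effective data set]
The additional data are \emph{effective} if $D(n)-D_a(n)=C/n+o(1/n)$ for some $C>0$.
\end{definition}
Let $\tilde K_{22}$, $\tilde L_{22}$, and $\tilde A_{22}$ be the diagonal blocks of
$I_{XY}^{-1}$, $I_X^{-1}$, and $I_Z^{-1}$, respectively, that correspond to the common part $u_2$.
Let $E_{d_2}$ be the unit matrix.

\begin{theorem}[\citealp{Yamazaki16}]
\label{th:main}
Assume (A1)--(A3).
Denote by $\lambda_1,\dots,\lambda_{d_2}$ the eigenvalues of $\tilde A_{22}^{-1}\tilde K_{22}$,
and by $\mu_1,\dots,\mu_{d_2}$ those of $\tilde A_{22}^{-1}\tilde L_{22}$. Then
\begin{align*}
D(n)-D_a(n)&=\frac1{2n}\ln\frac{\det(E_{d_2}+\alpha\tilde A_{22}^{-1}\tilde L_{22})}
{\det(E_{d_2}+\alpha\tilde A_{22}^{-1}\tilde K_{22})}+o\bigg(\frac1n\bigg)\\
&=\frac1{2n}\ln\prod_{i=1}^{d_2}\frac{1+\alpha\mu_i}{1+\alpha\lambda_i}+o\bigg(\frac1n\bigg).
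\end{align*}
The additional data are effective if and only if $\prod_i(1+\alpha\mu_i)>\prod_i(1+\alpha\lambda_i)$,
and in particular if $\mu_i>\lambda_i$ for all $i$.
If the logarithm is negative, then $D_a(n)>D(n)$ for large $n$.
\end{theorem}

\subsection{Proof of Theorem \ref{th:main}}
Let $\mathcal N(\cdot|\Sigma)$ be the centered normal density with covariance $\Sigma$,
and put $\Sigma_X=\tilde L_{22}$ and $\Sigma_{XY}=\tilde K_{22}$.
For $T=X$ and $T=XY$, Eq.~(\ref{eq:J}) gives
\begin{align}
\frac{G(J_{TZ})}{G(I_T)G(\alpha I_Z)}
&=\int\mathcal N(h_1,h_2|I_T^{-1})\,\mathcal N(h_2,h_3|I_Z^{-1}/\alpha)\,dh_1dh_2dh_3\nonumber\\
&=\int\mathcal N(h_2|\Sigma_T)\,\mathcal N(h_2|\tilde A_{22}/\alpha)\,dh_2
=\mathcal N(0|\Sigma_T+\tilde A_{22}/\alpha).\label{eq:conv}
\end{align}
The second equality takes marginals; an absent variable $h_1$ or $h_3$ needs no integration.
The third holds because the integral is the density at zero of the difference of two independent normal vectors.
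By Eq.~(\ref{eq:DW}) and Lemma \ref{lem:limit}, in which the terms $d/2$ cancel,
\begin{align}
n\{D(n)-D_a(n)\}\to\ln\frac{G(J_{XYZ})}{G(I_{XY})}-\ln\frac{G(J_{XZ})}{G(I_X)}
=\frac12\ln\frac{\det(\tilde L_{22}+\tilde A_{22}/\alpha)}{\det(\tilde K_{22}+\tilde A_{22}/\alpha)}.\label{eq:gain}
\end{align}
Multiplying both matrices by $\alpha\tilde A_{22}^{-1}$ gives the two stated forms.
The $\lambda_i$ and $\mu_i$ are positive, being eigenvalues of products of two positive definite matrices,
and the remaining assertions follow from the sign of the limit.
{\bf (End of Proof)}

\section{Discussion}
\label{sec:Dis}
We interpret the formula, compare the proof with earlier ones, and explain the role of (A3).

\subsection{Interpretation of Theorem \ref{th:main}}
The initial and the additional data provide independent estimates of the common part.
The matrix $\Sigma_T+\tilde A_{22}/\alpha$ in Eq.~(\ref{eq:conv}) corresponds to the covariance of their difference.
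Equation (\ref{eq:gain}) thus says that the gain is the amount by which the entropy of this difference would fall
if the labels were revealed.
This form also settles the sign of the gain.

\begin{corollary}
\label{cor:sign}
Under (A1)--(A3), the logarithm in Theorem \ref{th:main} is never negative.
The additional data are effective if and only if $\tilde K_{22}\ne\tilde L_{22}$.
\end{corollary}

\noindent{\bf Proof of Corollary \ref{cor:sign}:}
The score of $x$ is the conditional expectation, given $x$, of the score of $(x,y)$.
This gives the well-known fact that $I_{XY}-I_X$ is positive semidefinite.
Then so are $I_X^{-1}-I_{XY}^{-1}$ and its block $\tilde L_{22}-\tilde K_{22}$.
Adding a nonzero positive semidefinite matrix to a positive definite one strictly increases the determinant,
so Eq.~(\ref{eq:gain}) gives both assertions.
{\bf (End of Proof)}

\medskip
Once the common part is specified, $\alpha$ and $I_Z$ affect the size of the gain but not its sign.

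\subsection{Comparison with the Proofs in the Former Studies}
Writing the errors as differences of free energies, as in Eq.~(\ref{eq:DW}), is due to \citet{Yamazaki14,Yamazaki16}.
Lemma \ref{lem:limit} is the expansion of \citet{Clarke90}, in a form that admits two samples.
Their proof applies the Laplace approximation on events where the empirical Hessian and the score are well behaved,
and it must then control the contributions of the complementary events.
Equation (\ref{eq:key}) removes these events, and the local analysis needs only a variance bound.

The idea of enclosing a log likelihood between two quadratic functions with a random additive error
is the bracketing device of \citet{Spokoiny12},
where it is developed with exponential moments and empirical process bounds.
Only the mean of the error matters here, so the elementary Eq.~(\ref{eq:key}) suffices.
Our treatment of distant parameters is not new:
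it is the testing argument of \citet{Schwartz65}, used as in \citet{Clarke90}.

In the algebraic part, the textbook convolution formula in Eq.~(\ref{eq:conv}) replaces the whole calculation
of Section 4.2 of \citet{Yamazaki16} and covers the four cases of $(d_1,d_3)$ at once.
It is the probabilistic counterpart of the Schur complement calculation of \citet{Wu21b}.
The off-diagonal blocks never appear,
and the blocks of the inverse matrices enter directly as marginal covariances.

\subsection{Label Switching}
\label{sec:label}
\citet{Yamazaki14} sets label switching aside by supposing that the estimation selects the true labeling.
Condition (A3) is a precise form of this convention.
For example, take a one-dimensional mixture of unit-variance Gaussians with distinct true means,
and let the prior be supported where the means are ordered as the true ones are.
Dividing the characteristic functions by that of the Gaussian shows that
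weak convergence of the mixtures forces weak convergence of the mixing measures.
The $K$ atoms and their weights then converge, so (A3a) holds.

Suppose instead that the priors are symmetric under permutations of the labels,
and let $Z$ consist of labeled data from the same mixture.
The three data sets that contain labels satisfy (A3a).
However, $W_X$ is $K!$ times the contribution of the correctly ordered region,
and Lemma \ref{lem:limit} applies to that contribution.
The limit in Eq.~(\ref{eq:gain}) then acquires the extra term $\ln K!$,
so positive definiteness alone does not imply the theorem.
If $Z$ is unlabeled, $W_{XZ}$ has the same factor $K!$, and the formula holds unchanged for the symmetric priors.

\section{Conclusion}
\label{sec:Con}
We gave a short, self-contained proof of Yamazaki's formula for the effect of additional data on Bayesian clustering.
A Taylor bound valid for every sample reduces the errors to Gaussian integrals,
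and one convolution evaluates their difference.
In the regular case the leading coefficient of the gain is nonnegative,
and it is positive exactly when the labels would sharpen the estimate of the common parameters.

\end{document}
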